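# Dataset Distillation Needs Only Near-Linear Samples Once Random Initializations Outnumber the Input Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient matching builds a small synthetic dataset from the gradients of a teacher network at random initializations. Kinoshita, Nishikawa and Toyoizumi (2026) proved that it succeeds on $d$-dimensional multi-index models with a non-degenerate expected Hessian, given $N=\tilde\Omega(d^4)$ samples and $J=\tilde\Omega(d^4)$ random neurons. We determine how far these two costs can be lowered. For their update rule and number of neurons, $d^4$ samples are necessary. Over all algorithms that read the teacher gradients, the optimal sample size is $\tilde\Theta(d^{k^*}/J)$ when $1\ll J\ll d$, where $k^*$ is an exponent of the task that may be infinite. Once $J$ exceeds $d$ by a polylogarithmic factor, it drops to $\tilde\Theta(d)$ for every value of $k^*$, under a generic condition weaker than theirs. This includes tasks whose population gradient is identically zero. For these tasks, the latent structure is distilled from the sampling noise of the gradients.

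## 1 Introduction

### 1.1 Background

Dataset distillation (DD) replaces a training set by a few synthetic points on which a model can be retrained (Wang et al., 2018; Zhao et al., 2021). Kinoshita et al. (2026), henceforth KNT, analyzed it for two-layer ReLU networks and polynomial targets that depend on $r$ of the $d$ input directions. They showed that gradient matching moves the synthetic points into the relevant subspace, so that few points are needed.

Producing these points is expensive. The guarantee uses about $d^4$ samples and teacher gradients at about $d^4$ random neurons. It also requires the expected Hessian of the target to have rank $r$. KNT expect smaller exponents to be possible, and suggest that a number of initializations growing with $d$ is an inherent cost of DD.

We find the optimal exponents. The two costs can be traded against each other, and for hard tasks the trade-off is discontinuous at $d$ neurons.

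**Table 1.** Cost of the first distillation phase, up to logarithmic factors.

| | Algorithms | Tasks | Neurons $J$ | Samples $N$ |
|---|---|---|---|---|
| KNT | one-step matching | rank-$r$ Hessian | $d^4$ | $d^4$ suffice |
| Theorem 4.1 | one-step matching | nonzero affine part | $\ge d^2$ | $d^4$ necessary |
| Theorems 4.2, 4.3 | all distillers | any with $k^*\ge2$ | $1\ll J\ll d$ | $d^{k^*}/J$ optimal |
| Theorems 4.2, 4.4 | all distillers | generic, any $k^*$ | $J\gg d$ | $d$ optimal |

### 1.2 Contributions

- We prove that the sample exponent 4 is tight for the update rule of KNT.
- We prove a lower bound for every algorithm that distills from gradients at random initializations, regardless of its running time. For some tasks, $o(d)$ neurons are insufficient at every sample size.
- We give two polynomial-time algorithms that match this bound on the two sides of $J=d$. The second uses $N,J=\tilde O(d)$ and does not need the Hessian assumption.
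- We show that networks retrained on the resulting data generalize.

### 1.3 Related Works

Theory for DD mostly concerns the size of the distilled set (Maalouf et al., 2023; Chen et al., 2024; KNT). Li et al. (2026) expand the source-sampling error of distribution matching to first order in $1/N$. Gupta et al. (2025) bound the number of random linear models needed for loss matching. Neither treats the recovery of a hidden subspace.

The teacher is the layer-wise algorithm of Damian et al. (2022). When samples, width and dimension are proportional, its first gradient is close to a rank-one matrix that sees only the linear part of the target (Ba et al., 2022; Moniri and Hassani, 2026). A neuron needs about $d^k$ samples to align in one step with a direction of information exponent $k$ (Dandi et al., 2024a). Near-linear sample sizes are known with several adaptive steps on one batch (Dandi et al., 2024b; Lee et al., 2024; Zhang et al., 2025). Our algorithms read only gradients at initialization.

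Spectral estimators built from labels or transformed labels are classical (Li, 1992; Mondelli and Montanari, 2018; Chen and Meka, 2020), and use the individual samples. Our second algorithm recovers such an estimator from aggregated gradients. Abbe et al. (2021) showed that precise gradients can be more powerful than statistical queries, and Wang et al. (2023) extract moments of a batch from gradients at random neurons. Our lower bound uses rotation invariance, in the spirit of Ng (2004), and the small-ball method of Koltchinskii and Mendelson (2015).

**Organization.** Sections 2 and 3 describe the setting. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. The proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $P_V$ for the orthogonal projection onto a subspace or column space $V$. The dimension $d$ is large. Constants $c,C$, and those hidden in $\lesssim$, do not depend on $d,N,J$ or the hidden subspace. We write $Z=O_P(b)$ if for each $\eta>0$ there is $C$ with $\mathbb P(\|Z\|>Cb)\le\eta$. The symbol $\tilde O_P$ allows a further factor $\log^C(dNJ)$.

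## 2 Preliminaries

The procedure of KNT has two phases. In the first, the gradient of the training loss with respect to the first layer is computed at many random initializations. These *teacher gradients* are turned into a synthetic set $\mathcal D_1^S$, and the first layer of a network is retrained on it by one gradient step. In the second phase that layer is frozen, the teacher fits the output layer, and a second set $\mathcal D_2^S$ reproduces the fit.

Both $d^4$ requirements come from the first phase, which is therefore our subject.

## 3 Problem Setting and Assumptions

### 3.1 Task Setup

**Assumption 3.1.** The samples $(x_n,y_n)_{n\le N}$ are independent copies of
$$x\sim N(0,I_d),\qquad y=f^*(x)+\epsilon,\qquad f^*(x)=\sigma^*(B^\top x).$$
The matrix $B\in\mathbb R^{d\times r}$ has orthonormal columns, and $\epsilon$ is independent and uniform on $\{\pm\zeta\}$. The link $\sigma^*$ is a fixed polynomial of degree $p$, with $\partial_v\sigma^*\not\equiv0$ for every $v\ne0$.

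This assumption is in force throughout. Put $S^*=\mathrm{col}(B)$. For $z\sim N(0,I_r)$, let $C_k=\mathbb E\nabla^k\sigma^*(z)$ be the Hermite tensors of the link. Let $C_k(v)$ denote contraction with $v$ in one index.

**Definition 3.2.** Let $\mathcal K=\{1,2,4,6,\dots\}$. The *gradient exponent* $k^*$ is the least $k\in\mathcal K$ such that
$$C_j(v)=0\ \text{ for all } j\in\mathcal K,\ j\le k\quad\Longrightarrow\quad v=0.$$
If there is no such $k$, then $k^*=\infty$. We use the convention $d^{-\infty}=0$.

Odd degrees above one are omitted because they do not contribute to the population gradient of a ReLU neuron without bias. KNT assume that $C_2$ is invertible, which gives $k^*\le2$. The case $k^*=1$ occurs only when $r=1$ and $C_1\ne0$.

The next condition is needed only for the upper bound with many neurons.

**Assumption 3.3.** With $Q_0=\mathbb E\nabla^2\big((\sigma^*)^2\big)(z)$, the matrix $C_1C_1^\top+C_2^2+Q_0^2$ is positive definite.

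The assumption of KNT implies this one. It also holds whenever no two Hermite degrees of the link differ by exactly two. In that case $\mathbb E[\sigma^*\nabla^2\sigma^*]=0$, so
$$Q_0=2\,\mathbb E[\nabla\sigma^*\nabla\sigma^{*\top}]\succ0.$$
Finally, fix any finite set of Hermite degrees containing some $k\ge2$. The example $\sum_i\mathrm{He}_k(z_i)$ shows that $\det Q_0$ is a nonzero polynomial in the coefficients. Hence almost every link supported on those degrees satisfies Assumption 3.3.

### 3.2 Trained Model

The network is $f_\theta(x)=\sum_{i\le L}a_i\sigma(\langle w_i,x\rangle+b_i)$, with ReLU $\sigma$ and squared loss. As in KNT, it starts with zero biases and with neurons in pairs of equal weights and opposite random signs $a_i$. Its initial output is therefore zero, and the teacher gradient for $w_i$ is $-\frac{a_i}2\big(\gamma+g(w_i)\big)$, where
$$\gamma=\frac1N\sum_ny_nx_n,\qquad g(w)=\frac1N\sum_ny_nx_n\,\mathrm{sgn}\langle w,x_n\rangle .$$

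Let $J$ be the total number of independent neurons over all initializations, which KNT denote by $J^*$. Their directions $W=(w_1,\dots,w_J)$ are independent and uniform on $S^{d-1}$.

### 3.3 Distillation Algorithms

**Definition 3.4.** A *distiller* is any measurable, possibly randomized map from $W$ and
$$G=\big(\gamma,g(w_1),\dots,g(w_J)\big)$$
to a set $\mathcal D_1^S=\{(\tilde x_i,\tilde y_i)\}_{i\le M}$. It may depend on the link. We write $V=\mathrm{span}\{\tilde x_i\}$.

Retraining takes one step of size $\eta$ with weight decay $1/\eta$, which gives
$$w_i^{(1)}=\frac{\eta a_i}{M}\sum_{l\le M}\tilde y_l\tilde x_l\,\mathbf 1\{\langle w_i^{(0)},\tilde x_l\rangle>0\}\in V.\tag{1}$$
The biases are then redrawn from $N(0,1)$. Whatever happens in the second phase, the final network is a function of $P_Vx$.

The *one-step gradient matching* of KNT (their Appendix B.3) first subtracts an affine fit from the labels. With $\alpha=\frac1N\sum_ny_n$, it sets
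$$\hat y_n=y_n-\alpha-\langle\gamma,x_n\rangle,\qquad \hat g(w)=\frac1N\sum_n\hat y_nx_n\mathbf 1\{\langle w,x_n\rangle>0\}.$$
Given a $C^3$ surrogate activation $h$ and a starting point $\tilde x$ uniform on $S^{d-1}$, it returns a multiple of
$$\tilde x^{(1)}=\frac1J\sum_jU(w_j),\qquad U(w)=h'(\langle w,\tilde x\rangle)\,\hat g(w)+h''(\langle w,\tilde x\rangle)\langle\hat g(w),\tilde x\rangle\,w.\tag{2}$$

Our two distillers compute an orthonormal $\hat B\in\mathbb R^{d\times r}$ and return $\{(\hat Bz_l,1)\}_{l\le M}$. The points $z_l\in\mathbb R^r$ and their number depend only on $r$ and $p$, and are chosen in Appendix F. Put $\kappa=\sqrt{2/\pi}$ and $A^\circ=A-\frac{\mathrm{tr}A}{d}I$.

> **Algorithm 1 (few neurons).** Let $\hat B$ consist of the top $r$ left singular vectors of $(I-P_W)G$.

> **Algorithm 2 (many neurons).**
> 1. Regress the gradients on the neurons: $\hat T=\arg\min_{T\in\mathbb R^{d\times d}}\sum_j\|g(w_j)-Tw_j\|^2$.
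> 2. Form the residual covariance $\hat\Sigma=\frac NJ\sum_j(g(w_j)-\hat Tw_j)(g(w_j)-\hat Tw_j)^\top$.
> 3. Set $\hat H=\hat T^\circ/\kappa$ and $\hat Q=\hat\Sigma^\circ/(1-\kappa^2)$.
> 4. Let $\hat B$ consist of the top $r$ eigenvectors of $\gamma\gamma^\top+\hat H\hat H^\top+\hat Q^2$.

## 4 Main Result

### 4.1 The Limit of One-Step Gradient Matching

We first show that a better analysis of (2) cannot reduce its sample size.

**Theorem 4.1.** Suppose that $h'(0)\ne0$, as for softplus, and that $(C_0,C_1)\ne0$. If $J\to\infty$, $N/d\to\infty$ and
$$N=o\big(d^2\min\{J,d^2\}\big),$$
then $\|B^\top\tilde x^{(1)}\|/\|\tilde x^{(1)}\|\to0$ in probability.

In the setting of Theorem 4.3 of KNT, where $r=M=1$, the retrained network then has asymptotically no advantage over a constant. Their condition $N\ge\tilde\Omega(d^4)$ is thus tight up to logarithms.

### 4.2 Few Initializations

**Theorem 4.2 (Lower bound for all distillers).** Let $B$ be uniformly distributed. There is a unit vector $v\in\mathbb R^r$, depending only on the link, such that for all $N,J,M\ge1$ every distiller satisfies
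$$\mathbb E\|P_VBv\|^2\lesssim\frac Md+\min\Big\{\frac Nd,\ \frac Jd+\frac{NJ}{d^{k^*}}\Big\}.$$
Moreover, every function $F$ satisfies
$$\mathbb E_x\big(F(P_Vx)-f^*(x)\big)^2\ge c\,\big(1-\|P_VBv\|^2\big).$$
For $r=1$ one can take $c=\mathrm{Var}f^*$.

The second inequality covers retrained networks of any width, after any second phase. Algorithm 1 attains the threshold $NJ\approx d^{k^*}$.

**Theorem 4.3.** Suppose that $2\le k^*<\infty$, $J\to\infty$ and $J=o(d)$. Then Algorithm 1 satisfies
$$\|\hat B\hat B^\top-BB^\top\|=O_P\Big(\sqrt{\frac Jd}\Big)+\tilde O_P\Big(\sqrt{\frac{d^{k^*}}{NJ}}\Big).$$

### 4.3 Many Initializations

Beyond $J=d$, the exponent $k^*$ no longer matters. Let $k_0$ be the least even $k\ge2$ with $C_k\ne0$, or $\infty$ if there is none, and put $\ell=\max\{4,k_0\}$.

**Theorem 4.4 (Distillation from sampling noise).** Under Assumption 3.3, Algorithm 2 satisfies
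$$\|\hat B\hat B^\top-BB^\top\|=\tilde O_P\Big(\sqrt{\frac dN}+\sqrt{\frac dJ}+\frac1{\sqrt d}+\sqrt{\frac N{d^{\ell-1}}}\Big).$$
In particular, the error tends to zero for $N=J=\lceil d\log^Cd\rceil$.

The last term is at most $\sqrt{N/d^3}$ and vanishes for odd links. A teacher with more data can use a subsample.

To summarize, say that distillation *succeeds* if some distiller with bounded $M$ achieves $\|(I-P_V)B\|\to0$ in probability, for uniformly distributed $B$. Theorems 4.2–4.4 give the following.

**Corollary 4.5 (Optimal trade-off).** Suppose that $k^*\ge2$ and Assumption 3.3 holds. Let $\nu^*(\chi)$ be the infimum of those $\nu$ for which distillation succeeds with $N=\lceil d^\nu\rceil$ and $J=\lceil d^\chi\rceil$. Then
$$\nu^*(\chi)=\begin{cases}k^*-\chi,&0<\chi<1,\\ 1,&\chi>1.\end{cases}$$

### 4.4 Retraining

Recovery of the subspace is enough for the rest of the procedure.

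**Theorem 4.6.** For each $\varepsilon>0$ there are $L$, $N_2$ and $\delta_0>0$, independent of $d$, with the following property. Suppose that $\|\hat B\hat B^\top-BB^\top\|\le\delta_0$, and retrain a freshly initialized network of width $L$ on $\{(\hat Bz_l,1)\}$ by (1) with $\eta=1$. From $N_2$ further samples one obtains a set $\mathcal D_2^S$ of at most $L$ labelled points of $\mathrm{col}(\hat B)$. Gradient descent on $\mathcal D_2^S$, applied to the output layer from zero, converges to a network with $\mathbb E_x(f_\theta-f^*)^2\le\varepsilon$, with probability at least $1-\varepsilon$. The two sets can be stored in $O(d+L)$ numbers.

### 4.5 Proof Sketch

**(i) One-step matching.** Averaging over neurons shrinks the useful part of (2) to order $d^{-1/2}(d^{-1}+J^{-1/2})$. It does not shrink a noise vector of length $\sqrt{d/N}$ that all neurons share.

**(ii) Few neurons.** By rotation invariance, a distiller can do little better than the span of the vectors it observes. The overlap of this span with $S^*$ reduces to a linear regression with $J+1$ regressors. Overfitting contributes $J/d$, and true correlation contributes $NJ/d^{k^*}$.

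**(iii) Many neurons.** The covariance of $g(w)$ over $w$ is a double sum over samples, whose diagonal is proportional to $\sum_ny_n^2x_nx_n^\top$. The off-diagonal terms become negligible once the part of $g$ that is linear in $w$ is removed. Algorithm 2 thus obtains a statistic of the *squared* labels, although each gradient is linear in the labels. Estimating this covariance takes about $d$ neurons.

## 5 Examples

**A task covered by KNT.** For $\sigma^*(z)=z^2/\sqrt3$ we have $k^*=2$. Update (2) needs $d^4$ samples at their value of $J$. The optimal frontier is $N\min\{J,d\}\approx d^2$.

**A jump in the exponent.** For $\sigma^*\propto\mathrm{He}_{10}$, the optimal sample size is $d^{9.01+o(1)}$ with $d^{0.99}$ neurons, and $d^{1+o(1)}$ with $d^{1.01}$ neurons.

**A task with no population gradient.** KNT reach $\sigma^*\propto\mathrm{He}_3$ experimentally, by transfer from an easier task. Here $\mathbb E[G\mid W]=0$ and $k^*=\infty$, so no sample size suffices when $J=o(d)$. By Theorem 4.2 with $J=M=1$, each neuron of the teacher has expected squared cosine $O(1/d)$ with $S^*$ after its gradient step, as a random vector does. Nevertheless, $\tilde O(d)$ samples and neurons yield distilled points whose cosine with $S^*$ tends to one.

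## 6 Discussion and Conclusion

**Comparison with Prior Works.** The suggestion of KNT that $J$ must grow with $d$ is correct for distillation from near-linearly many samples when $k^*\ge2$, and the right exponent is one. It is correct at every sample size when $k^*=\infty$. On their own tasks, $J$ may grow arbitrarily slowly if about $d^2$ samples are available.

Theorem 4.4 does not contradict the correlational query lower bound of Damian et al. (2022). That bound lets an adversary choose the errors of the queries, whereas Algorithm 2 uses the covariance of the actual sampling errors.

**Limitations.** We do not track the dependence on the link, including $r$ and $p$. A polylogarithmic window around $J=d$ remains open, as does the optimal sample size for $J\gg d$ when Assumption 3.3 fails. Theorem 4.2 concerns gradients at initialization computed from raw labels. It covers exact removal of the affine part, which only changes the link, but the in-sample affine fit of KNT is treated only in Theorem 4.1.

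In conclusion, the $d^4$ sample cost belongs to one-step matching and not to the information in the teacher gradients. Second moments across initializations lower both exponents from four to one, and for $k^*\ge2$ neither can then be lowered further.

## A Further Notation and Tools

Let $X\in\mathbb R^{N\times d}$ have rows $x_n^\top$, and put $H=BC_2B^\top$ and $Q=BQ_0B^\top$. For a unit vector $w$, write $m=B^\top w$. The symbol $\mathbb E_w$ averages over a uniform $w\in S^{d-1}$ with the data fixed.

For $q\ge2$ and unit $u$, we use the standard bounds
$$\|\langle u,w\rangle\|_{L^q}\lesssim\sqrt{q/d},\qquad\|x\|_{L^q}\lesssim\sqrt{qd},\qquad\|y\|_{L^q}\lesssim q^{p/2}.$$
For identically distributed $Z_1,\dots,Z_n$, we use $\mathbb E\max_i\|Z_i\|^2\lesssim\|Z_1\|_{L^q}^2$ with $q=2+\log n$.

The first lemma is the computation of Damian et al. (2022), written for the sign function.

**Lemma A.1.** The mean of $g(w)$ over the data is $\bar g(w)=B\Phi(m)+\Psi(m)w$, where
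$$\Phi(m)=\kappa\sum_{k\ge2\text{ even}}\frac{\mathrm{He}_{k-2}(0)}{(k-1)!}C_k(m^{\otimes(k-1)}),\qquad\Psi(m)=\kappa\sum_{k\ge0\text{ even}}\frac{\mathrm{He}_k(0)}{k!}C_k(m^{\otimes k}).$$
All the scalar coefficients are nonzero.

*Proof.* Put $t=\langle w,x\rangle$. Gaussian integration by parts gives
$$\bar g(w)=\mathbb E[\nabla f^*\,\mathrm{sgn}\,t]+\kappa\,\mathbb E[f^*\mid t=0]\,w.$$
Insert $\mathbb E[f^*\mid t]=\sum_kC_k(m^{\otimes k})\mathrm{He}_k(t)/k!$ and the same expansion for $\nabla f^*$. Then use $\mathbb E\,\mathrm{sgn}\,t=0$ and $\mathbb E[\mathrm{He}_{k-1}(t)\,\mathrm{sgn}\,t]=\kappa\,\mathrm{He}_{k-2}(0)$ for $k\ge2$. Finally, $\mathrm{He}_k(0)\ne0$ exactly when $k$ is even. ∎

**Lemma A.2 (Rudelson, 1999).** Let $\xi_1,\dots,\xi_n$ be i.i.d. in $\mathbb R^{d'}$, $d'\ge2$, with second moment matrix $\Xi$. Put $D=\frac{\log d'}n\mathbb E\max_i\|\xi_i\|^2$. Then
$$\mathbb E\Big\|\frac1n\sum_i\xi_i\xi_i^\top-\Xi\Big\|\lesssim\sqrt{D\|\Xi\|}+D.$$

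*Proof.* For independent random signs $\varepsilon_i$, Rudelson's inequality states that
$$\mathbb E_\varepsilon\Big\|\sum_i\varepsilon_i\xi_i\xi_i^\top\Big\|\lesssim\sqrt{\log d'}\,\max_i\|\xi_i\|\,\Big\|\sum_i\xi_i\xi_i^\top\Big\|^{1/2}.$$
By symmetrization and Cauchy–Schwarz, the expectation $E$ in the lemma satisfies $E\lesssim\sqrt{D(E+\|\Xi\|)}$. Solve for $E$. ∎

**Lemma A.3.** Let $Z$ have rank $r$ and smallest nonzero singular value $s_r(Z)$. If $\hat P$ projects onto the top $r$ left singular vectors of $Z+E$, then $\|\hat P-P_Z\|\le2\|E\|/s_r(Z)$.

*Proof.* We have $\|(I-\hat P)Z\|\le s_{r+1}(Z+E)+\|E\|\le2\|E\|$. For projections of equal rank, $\|\hat P-P_Z\|=\|(I-\hat P)P_Z\|$. ∎

Define $s(x)=(1,\mathrm{sgn}\langle w_1,x\rangle,\dots,\mathrm{sgn}\langle w_J,x\rangle)$. Let $A\in\mathbb R^{N\times(J+1)}$ have rows $y_ns(x_n)^\top$, so that $G=X^\top A/N$.

**Lemma A.4.** There is $c_0\in(0,1/8)$ such that, for $J\le c_0d$, the event $\mathcal E=\{\frac12I\preceq W^\top W\preceq2I\}$ has probability at least $1-2e^{-cd}$. For every $B$ and every $W\in\mathcal E$:

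1. $\|\mathbb E_x\,s(x)s(x)^\top\|\lesssim1$.
2. If $N\ge CJ$, then $A^\top A\succeq cNI$ with probability at least $1-e^{-cN}$.

*Proof.* The bound on $\mathbb P(\mathcal E)$ is the standard one for independent sub-Gaussian columns (Vershynin, 2012, Theorem 5.58).

The sign vector of a centered Gaussian whose covariance has condition number $K$ has sub-Gaussian norm $O(\sqrt K)$ (Barber and Kolar, 2018, Lemma 4.5; Zou and Vershynin, 2026, Corollary 3). Hence $\|\langle\theta,s(x)\rangle\|_{L^4}\lesssim1$ for unit $\theta$, which gives part 1.

The power series of $\arcsin$ has nonnegative coefficients. With $\arcsin$ applied entrywise, the Schur product theorem therefore gives
$$\mathbb E_x\,ss^\top=\mathrm{diag}\big(1,\tfrac2\pi\arcsin(W^\top W)\big)\succeq I/\pi.$$
By Paley–Zygmund, $\mathbb P(|\langle\theta,s\rangle|\ge c_1)\ge4c_2$ for all unit $\theta$. The law of $y$ is fixed and has no atoms. Thus $\mathbb P(|y\langle\theta,s\rangle|\ge c_3)\ge2c_2$ for some $c_3>0$.

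The sets $\{a:|\langle\theta,a\rangle|\ge c_3\}$ have VC dimension $O(J)$. By the VC inequality, their empirical frequencies are all within $C\sqrt{J/N}+t$ of their probabilities, except with probability $e^{-2Nt^2}$. Take $t=c_2/2$ and $N/J$ large. Then $\|A\theta\|^2\ge c_2c_3^2N$ for all unit $\theta$. ∎

## B Proof of Theorem 4.1

**Size of the gradients.** We have
$$\alpha-C_0=O_P(N^{-1/2}),\qquad\gamma-BC_1=O_P(\sqrt{d/N}),\qquad X^\top X/N-I=O_P(\sqrt{d/N}).$$
Let $\check y_n=y_n-C_0-\langle BC_1,x_n\rangle$, and define $\check g$ from these labels as $\hat g$ was defined from $\hat y$. Then $\|\hat y-\check y\|=O_P(\sqrt d)$, so
$$\sup_w\|\hat g(w)-\check g(w)\|\le\|X\|\,\|\hat y-\check y\|/N=O_P(\sqrt{d/N}).$$
The labels $\check y$ have no affine part. By Lemma A.1, the mean of $\check g(w)$ has norm $O(\|m\|)$. Its total variance is $O(d/N)$. Therefore
$$\Gamma^2:=\mathbb E_w\|\hat g(w)\|^2=O_P(1/d+d/N).$$

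**The shared noise.** We have $\mathbb E_w\hat g(w)=\hat\gamma/2$, where $\hat\gamma=X^\top\hat y/N$. Expanding,
$$\hat\gamma=-\frac\alpha N\sum_nx_n-\Big(\frac{X^\top X}N-I\Big)\gamma=-\frac1N\sum_n\Big[\big(C_0+\langle BC_1,x_n\rangle\big)x_n-BC_1\Big]+O_P\Big(\frac dN\Big).$$
The component of the last average in $S^*$ is $O_P(N^{-1/2})$. Given $XB$, its component orthogonal to $S^*$ is an isotropic Gaussian, with squared norm $(1+o_P(1))(C_0^2+\|C_1\|^2)\,d/N$. Since $N/d\to\infty$, the norm of $\hat\gamma$ is of exact order $\sqrt{d/N}$, and $B^\top\hat\gamma=o_P(\sqrt{d/N})$.

**The remaining terms.** With $t=\langle w,\tilde x\rangle$, write $h'(t)=h'(0)+h''(0)t+O(t^2)$. Then
$$\mathbb E_wU-\tfrac12h'(0)\hat\gamma=h''(0)\,\mathbb E_w[\hat gw^\top]\tilde x+\mathbb E_w[O(t^2)\hat g]+\mathbb E_w[h''(t)\langle\hat g,\tilde x\rangle w].$$
The functions $\sqrt d\,w_i$ are orthonormal, so Bessel's inequality gives $\|\mathbb E_w[\phi(w)w]\|^2\le\mathbb E_w\phi^2/d$ for scalar $\phi$. Since $\mathbb E\tilde x\tilde x^\top=I/d$, the first and third terms have mean square $O(\Gamma^2/d^2)$ over $\tilde x$. The second is $O(\Gamma/d)$ by Cauchy–Schwarz.

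Finally, $\|U(w)\|\lesssim\|\hat g(w)\|$, so the average in (2) differs from $\mathbb E_wU$ by $O_P(\Gamma/\sqrt J)$. Altogether,
$$\tilde x^{(1)}=\tfrac12h'(0)\hat\gamma+\sqrt{\frac dN}\;O_P\Big(\Big(\frac1d+\frac1{\sqrt J}\Big)\Big(1+\frac{\sqrt N}d\Big)\Big).$$
The argument of $O_P$ tends to zero under the hypotheses, which proves the theorem. ∎

## C Proof of Theorem 4.2

### C.1 Reduction to the Observed Span

**Lemma C.1.** Let $u$ be a random unit vector, $Y$ a random matrix with $d$ rows and at most $d/2$ columns, and $\tau$ a random vector. Suppose that $(Ru,RY,\tau)$ has the law of $(u,Y,\tau)$ for every orthogonal $R$. If a subspace $V$ of dimension at most $M$ is computed from $(Y,\tau)$ and independent randomness, then
$$\mathbb E\|P_Vu\|^2\le\mathbb E\|P_Yu\|^2+2M/d.$$

*Proof.* Given $(u,Y,\tau)$, draw $R'$ uniformly from the orthogonal maps that fix $\mathrm{col}(Y)$ pointwise, and put $u'=R'u$. This construction commutes with rotations, so the law of $(u',Y,\tau)$ is also rotation invariant.

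Let $R$ be an independent Haar matrix. Then $RR'$ is Haar and independent of $(u,Y,\tau)$, so
$$(u',Y,\tau)\overset{\rm law}=(Ru',RY,\tau)=(RR'u,RR'Y,\tau)\overset{\rm law}=(u,Y,\tau).$$
Given $(u,Y,\tau,V)$, the vector $u'-P_Yu$ is centered, has norm at most one, and is isotropic in a space of dimension at least $d/2$. Hence the conditional mean of $\|P_Vu'\|^2$ is at most $\|P_Yu\|^2+2M/d$. ∎

Choose a unit $v$ with $C_j(v)=0$ for all $j\in\mathcal K$ with $j<k^*$, and put $u=Bv$.

If $N\le d/2$, apply the lemma with $Y=X^\top$ and $\tau=(y_n)$, treating $W$ as independent randomness. Since $u$ is independent of $X$, this gives $\mathbb E\|P_Vu\|^2\lesssim(N+M)/d$. The same bound is trivial for $N>d/2$.

For the other bound, we may now assume $k^*\ge2$, $J\le c_0d$ and $N\ge CJ$. In the remaining cases it is trivial or follows from the bound just proved. Rotating $B$, the $x_n$ and the $w_j$ together preserves their law and rotates $G$. Hence Lemma C.1 applies with $Y=(W,G)$, and it remains to bound $\mathbb E\|P_Yu\|^2$.

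### C.2 Reduction to a Regression

Define
$$\mathcal V_0=\mathrm{col}(W)+(S^*\cap u^\perp),\qquad\mathcal V=\mathcal V_0+\mathrm{col}(G),$$
and let $e$ be the unit vector along $(I-P_{\mathcal V_0})u$. Then
$$\|P_Yu\|^2\le\|P_{\mathcal V_0}u\|^2+\|P_{\mathcal V}e\|^2,\qquad\mathbb E\|P_{\mathcal V_0}u\|^2=\frac J{d-r+1}.\tag{3}$$

Condition on $B$ and $W$. Put $z=Xe$, and let $X_\perp$ contain the coordinates of the samples in $(\mathrm{col}(W)+S^*)^\perp$. This space has dimension $d_\perp=d-J-r$. The matrix $X_\perp$ is standard Gaussian and independent of $(A,z)$.

Let the $n_A\le J+1$ columns of $O$ be an orthonormal basis of $\mathrm{col}(A)$. Put $b=O^\top z$ and $Z=X_\perp^\top O$. Given $(A,z)$, the matrix $Z$ is a $d_\perp\times n_A$ standard Gaussian. The orthogonal complement of $\mathcal V_0$ in $\mathcal V$ is the column space of $\binom{b^\top}{Z}$, where the first coordinate is along $e$. Therefore
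$$\|P_{\mathcal V}e\|^2=b^\top(bb^\top+Z^\top Z)^{-1}b\le b^\top(Z^\top Z)^{-1}b.$$
The inverse Wishart mean is $\mathbb E(Z^\top Z)^{-1}=I/(d_\perp-n_A-1)$, so
$$\mathbb E\big[\|P_{\mathcal V}e\|^2\mid B,W,A,z\big]\le\frac2d\,\|P_Az\|^2.\tag{4}$$

### C.3 The Regression

Fix $B$ and $W\in\mathcal E$. When $A^\top A\succeq cNI$, we have $\|P_Az\|^2\le\|A^\top z\|^2/(cN)$. By Lemma A.4 and Cauchy–Schwarz, the complementary event contributes at most $(\mathbb E\|z\|^4)^{1/2}e^{-cN/2}\lesssim1$ to $\mathbb E\|P_Az\|^2$.

The vector $A^\top z$ is a sum of $N$ independent copies of $y\langle e,x\rangle s(x)$. Each has mean square $O(J)$ and mean
$$\mu=\big(\langle e,BC_1\rangle,\langle e,\bar g(w_1)\rangle,\dots,\langle e,\bar g(w_J)\rangle\big).$$
Thus $\mathbb E[\|P_Az\|^2\mid B,W]\lesssim J+N\|\mu\|^2$.

By construction, $e\perp w_j$ and $B^\top e=\langle e,u\rangle v$. The first entry of $\mu$ is zero by the choice of $v$. For the others, Lemma A.1 gives
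$$|\langle e,\bar g(w_j)\rangle|\le|\langle v,\Phi(B^\top w_j)\rangle|\lesssim\|B^\top w_j\|^{k^*-1},$$
and they vanish if $k^*=\infty$. Hence $\mathbb E\|\mu\|^2\lesssim Jd^{1-k^*}$.

Insert this into (4) and (3), and add $\mathbb P(\mathcal E^c)\lesssim1/d$. We obtain
$$\mathbb E\|P_Yu\|^2\lesssim\frac Jd+\frac{NJ}{d^{k^*}}.$$

### C.4 Prediction Error

A polynomial $f$ of degree at most $p$ in a standard Gaussian vector satisfies $\mathrm{Var}f\ge\frac1p\mathbb E\|\nabla f\|^2$, by its Hermite expansion. Apply this conditionally on $P_Vx$. With $\lambda=\lambda_{\min}(\mathbb E\nabla\sigma^*\nabla\sigma^{*\top})>0$, we get
$$\mathbb E_x\big(F(P_Vx)-f^*\big)^2\ge\frac1p\,\mathbb E_x\|(I-P_V)\nabla f^*\|^2\ge\frac\lambda p\big(1-\|P_Vu\|^2\big).$$
When $r=1$, conditioning on $P_Vx$ multiplies the variance of the degree-$k$ Hermite component by $\|P_Vu\|^{2k}$. This gives the constant $\mathrm{Var}f^*$. ∎

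## D Proof of Theorem 4.3

The claim is trivial unless $NJ\ge d^{k^*}$, so we may assume $N\ge d$. Condition on $W\in\mathcal E$ and apply Lemma A.2 to the vectors $(y_nx_n,s(x_n))$. Their second moment matrix has bounded norm by Lemma A.4, and $D=\tilde O(d/N)$. Reading off the off-diagonal block and using Lemma A.1,
$$(I-P_W)G=(I-P_W)B\boldsymbol\Phi+\tilde O_P(\sqrt{d/N}),\qquad\boldsymbol\Phi=\big(C_1,\Phi(B^\top w_1),\dots,\Phi(B^\top w_J)\big).$$

We bound $s_r(\boldsymbol\Phi)$ from below. The vectors $t_j=\sqrt d\,B^\top w_j$ are i.i.d., and their moments converge to those of $N(0,I_r)$. Consider the empirical Gram matrix of the finitely many monomials of degree at most $p$, evaluated at the $t_j$. By Chebyshev's inequality it is at least $cI$, with probability $1-O(1/J)$.

Apply this to the polynomial $t\mapsto\langle v,\Phi(t/\sqrt d)\rangle$. For all unit $v$ simultaneously,
$$\|v^\top\boldsymbol\Phi\|^2\gtrsim\langle C_1,v\rangle^2+J\sum_{2\le k\le k^*,\ k\text{ even}}d^{1-k}\|C_k(v)\|_F^2\gtrsim Jd^{1-k^*}.$$
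The last step uses Definition 3.2 and $Jd^{1-k^*}\le1$.

Also $\mathbb E\|P_WB\|_F^2=rJ/d\to0$. Thus $(I-P_W)B\boldsymbol\Phi$ has rank $r$ and $r$-th singular value $\gtrsim\sqrt{Jd^{1-k^*}}$, with probability tending to one. Its column space is within $O_P(\sqrt{J/d})$ of $S^*$. Lemma A.3 completes the proof. ∎

## E Proof of Theorem 4.4

Put $\omega=d^{1-\ell}\le d^{-3}$ and
$$\delta=\sqrt{d/N}+\sqrt{d/J}+d^{-1/2}+\sqrt{N\omega}.$$
The distance between two projections is at most one. We may therefore assume that $\delta$ is smaller than any prescribed inverse power of $\log(dNJ)$. In particular, $N,J\ge d$ and $N\omega\le1$.

### E.1 Removing the Linear Part

Let $\bar x=x/\|x\|$ and $\kappa_d=\sqrt d\,\mathbb E_w|\langle w,\bar x\rangle|=\kappa+O(1/d)$. Define
$$\psi(w,x)=\mathrm{sgn}\langle w,x\rangle-\kappa_d\sqrt d\,\langle w,\bar x\rangle.$$
Then $\mathbb E_w[\psi(w,x)w]=0$. With $t=\langle\bar x,\bar x'\rangle$, the arcsine identity gives
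$$\mathbb E_w[\psi(w,x)\psi(w,x')]=K(t):=\tfrac2\pi\arcsin t-\kappa_d^2t,\qquad|K(t)|\lesssim|t|^3+|t|/d.\tag{5}$$

The gradient splits as $g(w)=Tw+\rho(w)$, where
$$T=\frac{\kappa_d\sqrt d}N\sum_ny_nx_n\bar x_n^\top,\qquad\rho=\frac1N\sum_n\phi_n,\qquad\phi_n(w)=y_nx_n\psi(w,x_n).$$
Note that $\mathbb E_w[\rho w^\top]=0$, so $T=d\,\mathbb E_w[gw^\top]$.

### E.2 The Population Residual

Let $R(w)=\bar g(w)-\kappa(H+C_0I)w$. If $\ell=\infty$, then $R=0$. Otherwise Lemma A.1 gives, for unit $u$,
$$|\langle u,R(w)\rangle|\lesssim\|m\|^{\ell-1}+|\langle u,w\rangle|\,\|m\|^{\ell-2}.$$
It follows that $\mathbb E_w\langle u,R\rangle^2\lesssim\omega$ and $\|R\|_{L^q}\lesssim q^C\sqrt{d\omega}$.

Put $\Lambda=d\,\mathbb E_w[Rw^\top]$. Cauchy–Schwarz gives $\|\Lambda\|\lesssim\sqrt{d\omega}\le1/d$. Averaging over the data,
$$\mathbb ET=\kappa(H+C_0I)+\Lambda,\qquad\bar\rho(w):=\mathbb E\rho(w)=R(w)-\Lambda w.$$
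The function $\langle u,\bar\rho\rangle$ is the projection of $\langle u,R\rangle$ away from the linear functions. Hence
$$\|\mathbb E_w\bar\rho\bar\rho^\top\|\lesssim\omega,\qquad\|\bar\rho\|_{L^q}\lesssim q^C\sqrt{d\omega}.\tag{6}$$

### E.3 Concentration over the Samples

Let $S=\frac1N\sum_ny_n^2x_nx_n^\top$. Gaussian integration by parts gives $\mathbb ES=\mathbb E[y^2]I+Q$.

Apply Lemma A.2 to $(y_nx_n,\sqrt d\,\bar x_n,1)$, for which $\|\Xi\|\lesssim1$ and $D=\tilde O(d/N)$. The blocks of the resulting matrix give
$$\|\gamma-BC_1\|+\|T-\kappa(H+C_0I)\|+\|S-\mathbb E[y^2]I-Q\|=\tilde O_P(\delta).\tag{7}$$

### E.4 The Residual Covariance

We show that $\Sigma:=N\,\mathbb E_w\rho\rho^\top$ satisfies
$$\Sigma=(1-\kappa^2)\big(\mathbb E[y^2]I+Q\big)+\tilde O_P(\delta).\tag{8}$$
We use the following consequence of Cauchy–Schwarz. If the second moment matrices of random vectors $Z_1,Z_2$ have norms $a_1,a_2$, then
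$$\|\mathbb E(Z_1+Z_2)(Z_1+Z_2)^\top-\mathbb EZ_1Z_1^\top\|\le2\sqrt{a_1a_2}+a_2.\tag{9}$$

Define
$$F_{nn'}=\mathbb E_w\phi_n\phi_{n'}^\top=y_ny_{n'}K(\langle\bar x_n,\bar x_{n'}\rangle)\,x_nx_{n'}^\top,\qquad F^0_{nn'}=\mathbb E_w(\phi_n-\bar\rho)(\phi_{n'}-\bar\rho)^\top.$$

*Diagonal terms.* We have $\frac1N\sum_nF_{nn}=(1-\kappa_d^2)S$. Apply (9) and (6), with $w$ and a uniform index $n$ as the randomness. This gives
$$\frac1N\sum_nF^0_{nn}=(1-\kappa_d^2)S+\tilde O_P(\sqrt\omega).$$

*Off-diagonal terms.* For $n\ne n'$, the matrix $F^0_{nn'}$ is $F_{nn'}$ centered in each of its two samples. This centering is an orthogonal projection in $L^2$, and it makes terms from different unordered pairs orthogonal. By (5) and Cauchy–Schwarz,
$$\mathbb E\Big\|\frac1N\sum_{n\ne n'}F^0_{nn'}\Big\|_F^2\le2\,\mathbb E\|F_{12}\|_F^2\lesssim d^2\big(\mathbb EK(\langle\bar x_1,\bar x_2\rangle)^4\big)^{1/2}\lesssim d^2\cdot d^{-3}=\frac1d.$$

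Together, these estimates give
$$N\,\mathbb E_w(\rho-\bar\rho)(\rho-\bar\rho)^\top=(1-\kappa_d^2)S+\tilde O_P(d^{-1/2}).$$
By (9) and (6), restoring $\bar\rho$ changes the left side by $\tilde O_P(\sqrt{N\omega})$. With (7), this proves (8).

### E.5 Concentration over the Neurons

Given the data, the vectors $\xi_j=(\sqrt d\,w_j,\sqrt N\rho(w_j))$ are i.i.d. with second moment matrix $\mathrm{diag}(I,\Sigma)$.

For fixed $w$, the Marcinkiewicz–Zygmund inequality in Hilbert space gives
$$\|\sqrt N(\rho(w)-\bar\rho(w))\|_{L^q}\lesssim\sqrt q\,\|\phi_1(w)\|_{L^q}\lesssim q^C\sqrt d.$$
Combining this with (6) and $N\omega\le1$, we get $\|\xi_j\|_{L^q}\lesssim q^C\sqrt d$, jointly over the data and $w_j$. By Markov's inequality, $\mathbb E[\max_j\|\xi_j\|^2\mid\text{data}]=\tilde O_P(d)$.

Lemma A.2, applied conditionally on the data, now shows that
$$S_w=\frac dJ\sum_jw_jw_j^\top,\qquad S_{\rho w}=\frac{\sqrt{Nd}}J\sum_j\rho(w_j)w_j^\top,\qquad S_\rho=\frac NJ\sum_j\rho(w_j)\rho(w_j)^\top$$
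are within $\tilde O_P(\sqrt{d/J})$ of $I$, $0$ and $\Sigma$, respectively. The normal equations give
$$\hat T=T+\sqrt{d/N}\,S_{\rho w}S_w^{-1},\qquad\hat\Sigma=S_\rho-S_{\rho w}S_w^{-1}S_{\rho w}^\top.$$
Hence $\hat T-T$ and $\hat\Sigma-\Sigma$ are both $\tilde O_P(\delta)$.

The map $A\mapsto A^\circ$ annihilates multiples of $I$ and has norm at most two. It changes $H$ and $Q$ by $O(1/d)$. By (7) and (8),
$$\gamma\gamma^\top+\hat H\hat H^\top+\hat Q^2=B\big(C_1C_1^\top+C_2^2+Q_0^2\big)B^\top+\tilde O_P(\delta).$$
Assumption 3.3 and Lemma A.3 complete the proof. ∎

## F Proof of Theorem 4.6

**The points $z_l$.** Fix unit vectors $t_1,\dots,t_n\in\mathbb R^r$ whose $p$-th tensor powers form a basis of the symmetric $p$-tensors. Put
$$Z(t)=\frac1M\sum_{l\le M}z_l\mathbf 1\{\langle t,z_l\rangle>0\}.$$
For i.i.d. standard Gaussian $z_l$, we have $Z(t_i)\to t_i/\sqrt{2\pi}$ almost surely as $M\to\infty$. We can therefore fix $M=M(r,p)$ and points $z_l$, none orthogonal to any $t_i$, such that the tensors $Z(t_i)^{\otimes p}$ also form a basis. In particular the $z_l$ span $\mathbb R^r$, so $V=\mathrm{col}(\hat B)$.

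The $k$-th powers of the $Z(t_i)$ span for every $k\le p$. Otherwise a nonzero form of degree $k$ would vanish at all of them, and so would its multiples of degree $p$. Every polynomial of degree at most $p$ on $\mathbb R^r$ is thus a sum of univariate polynomials in the variables $\langle Z(t_i),z\rangle$.

**Approximation.** By (1), neuron $j$ computes
$$\sigma\big(a_j\langle Z(\hat B^\top w_j^{(0)}),z\rangle+b_j\big),\qquad z=\hat B^\top x.$$
As functions of $z$, these features have a joint law that depends on neither $d$ nor $\hat B$. Each value $Z(t_i)$ occurs with positive probability, because $Z$ is constant near $t_i$. As $L\to\infty$, the biases that accompany each value and each sign almost surely become dense in $\mathbb R$.

The corresponding univariate ReLUs have dense span in Gaussian $L^2$, since the closure of their span contains all compactly supported piecewise linear continuous functions. The polynomials of degree at most $p$ form a finite-dimensional space. Hence, for any $\varepsilon'>0$ and large $L$, the span $\mathcal F$ of the features approximates all of them to relative error $\varepsilon'$, with probability at least $1-\varepsilon/2$.

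There is an orthogonal $O\in\mathbb R^{r\times r}$ with $\|\hat BO-B\|\le2\delta_0$. The mean value theorem and Hölder's inequality give $\|f^*-\sigma^*(O^\top\hat B^\top x)\|_{L^2}\lesssim\delta_0$. Therefore $f^*$ is within $O(\varepsilon'+\delta_0)$ of $\mathcal F$.

**The second phase.** Let the teacher run gradient descent from zero on the output layer, using the $N_2$ new samples. It converges to the minimum-norm least-squares solution $a^*$.

Take an orthonormal basis of $\mathcal F$. By Chebyshev's inequality, its empirical Gram matrix and its empirical correlations with $y$ converge to their means as $N_2\to\infty$. The rate depends only on $L$, on $\mathbb Ey^4$ and on the fourth moments of the basis, whose law does not depend on $d$. So the fitted function converges in probability to the projection of $f^*$ onto $\mathcal F$, uniformly in $d$. For small $\varepsilon'$ and $\delta_0$ and large $N_2$, its squared error is at most $\varepsilon$ with overall probability at least $1-\varepsilon$.

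The last step follows Section 4.2 of KNT. The vector $a^*$ lies in the span of the feature vectors $(\sigma(\langle w_j^{(1)},x\rangle+b_j))_{j\le L}$, and these depend on $x$ only through $\hat B^\top x$. Choose at most $L$ points of $\mathrm{col}(\hat B)$ whose feature vectors span the same space, and label them with the outputs of the teacher. Then $a^*$ is the minimum-norm interpolant of this set, so gradient descent from zero converges to it.

Both synthetic sets are determined by $\hat B$ and by $r+1$ numbers per point, which gives the storage bound. ∎
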